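# Instability, Nuisance Parameters and the Arithmetic of Newton's Method

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Fisher information is singular, stable algorithms such as EM can need a number of iterations polynomial in the sample size $n$. Ho et al. (2020) showed in three univariate models that Newton's method needs only $O(\log n)$. They asked whether it keeps its advantage in location-scale Gaussian mixtures. We study smooth models whose Fisher information has a one-dimensional kernel, with any number of nuisance parameters. The optimal rate is then $n^{-1/(2s)}$ for an integer $s$, and we show that Newton's method is governed by the powers of two modulo $2s-1$. For even $s$, the method attains this rate from a random local start in $O(\log n)$ steps, in every nondegenerate model, if and only if $2s-1$ divides $2^k+1$ for some $k$. Otherwise it can be inconsistent. This happens for the location-scale mixture, where $s=4$. For the skew-normal family, where $s=3$, the method succeeds. We also determine the exact polynomial complexities of damped and cubic-regularized Newton, and show that interleaving pure and regularized steps takes $O(\log n)$ iterations for every $s$.

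## 1 Introduction

Stability is traditionally regarded as a prerequisite for a good iterative estimator. Ho, Khamaru, Dwivedi, Wainwright, Jordan and Yu (2020) challenged this view. In several singular models, they proved that Newton's method amplifies sampling noise and yet matches the accuracy of gradient descent and EM in exponentially fewer steps.

Their guarantees for Newton's method concern a single unknown parameter, with quantities such as the noise variance held at their true values. They left open the case of an over-specified Gaussian mixture with unknown variance. There the optimal rate is $n^{-1/8}$, and EM takes order $n^{3/4}$ steps (Dwivedi et al., 2020).

### 1.1 Singular models with nuisance parameters

That mixture belongs to the class studied by Rotnitzky et al. (2000), in which the Fisher information loses exactly one rank. The class also contains skew-normal, stochastic frontier and non-response models.

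In these models, a change in the poorly identified parameter can be almost offset by changing the others. The loss therefore has a narrow, curved valley with a very flat floor. A useful step along the floor leaves the valley, and the algorithm must find its way back. We show that the return journey determines whether Newton's method succeeds.

### 1.2 Past work on curved valleys

Ren et al. (2022) fit the location-scale mixture in $O(\log n)$ steps by eliminating the variance in closed form and using exponentially growing step sizes. Davis, Drusvyatskiy and Jiang (2024) obtain nearly linear convergence along curved valleys by interleaving short gradient steps with long Polyak steps. Wang, Charisopoulos and Fazel (2026) apply that method to over-parameterized mixtures. Jin et al. (2022) analyze BFGS in a singular regression model without nuisance parameters. None of these papers treats Newton's method in a curved valley.

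In numerical analysis, Reddien (1978) and Griewank (1980) proved linear convergence of Newton's method at so-called regular singularities. The singularities considered here are irregular. The closest work is by Griewank and Osborne (1983), who reduced the lowest-order irregular case to a scalar recursion and found convergent, divergent and chaotic regimes. That case corresponds to $s=2$ below, and we borrow the idea of a scalar reduction. To our knowledge, the longer cycles that arise for $s\ge3$, and their dependence on arithmetic, are new.

### 1.3 Our contributions

Theorems 1 and 2 give the arithmetic criterion for the pure Newton method. Theorem 3 gives the exact cost of two standard ways of stabilizing it. Theorem 4 gives a variant that is fast at every order. Table 1 summarizes the results, and its last column answers the question of Ho et al.

| Method | General order $s$ | Skew-normal, $s=3$ | Location-scale mixture, $s=4$ |
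|---|---|---|---|
| Cubic-regularized Newton | $n^{(2s-3)/(4s)}$ | $n^{1/4}$ | $n^{5/16}$ |
| Damped Newton ($s\ge3$) | $n^{(s-2)/(3s)}$ | $n^{1/9}$ | $n^{1/6}$ |
| Pure Newton | depends on $2^k \bmod (2s-1)$ | $O(\log n)$ | can be trapped forever |
| Interleaved Newton | $O(\log n)$ | $O(\log n)$ | $O(\log n)$ |

*Table 1. Iterations needed to reach the optimal error $n^{-1/(2s)}$. Section 3 specifies the initializations.*

**Organization.** Section 2 illustrates the mechanism and states the assumptions. Section 3 contains the general results, Section 4 applies them to three models, and Section 5 discusses their limits. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm. Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on the model, the algorithm and the failure probability $\delta$, but not on $n$.

## 2 Motivation and problem set-up

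### 2.1 A vignette on location-scale mixtures

Fit the model
$$\tfrac12 N(x,v)+\tfrac12 N(-x,v) \tag{1}$$
to standard normal data. The valley is approximately the parabola $v=1-x^2$, and the loss along it is approximately $x^8/12$. Let $u$ be the offset of $v$ from the valley. To leading order, a Newton step moves $x$ by $h$ and replaces $u$ by $u_+$, where
$$h=-\frac{2x^7/3}{14x^6/3+u},\qquad u_+=h^2-2u^2 .$$

From $u=0$, the first step is $h=-x/7$, as it would be without a nuisance parameter. It creates an offset of order $x^2$. The next two steps barely move $x$, and they reduce the offset to order $x^4$ and then $x^6$. At that point the offset competes with the curvature of the floor.

In terms of $R=u/(2x^6/3)$, these three steps act as
$$R\longmapsto (6+R)^8/6 .$$
Thus $R=0$ becomes $6^7$ after one cycle, and progress along the valley stalls. We will see that it later resumes, but at certain scales it goes in the wrong direction.

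### 2.2 Problem set-up

Let $Y_1,\dots,Y_n$ be i.i.d. with density $p_{\theta^*}$, where $\theta^*\in\mathbb R^{1+p}$. Define
$$L_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{p_{\theta^*}(Y_i)}{p_\theta(Y_i)},\qquad L(\theta)=\mathbb E L_n(\theta).$$

**(A)** Near $\theta^*$, the densities have a common support and $\log p_\theta$ is smooth in $\theta$. Each of its derivatives has a square-integrable envelope there. The matrix $\nabla^2L(\theta^*)$ has rank $p$.

Newton's method is affine invariant. We therefore choose affine coordinates $\theta=(x,y)\in\mathbb R\times\mathbb R^p$ with $\theta^*=0$ and $\nabla^2L(0)=\operatorname{diag}(0,I_p)$. The *valley* $y=\psi(x)$ is the local solution of $\nabla_yL=0$, and the *profile* is $\varphi(x)=L(x,\psi(x))$. Their sample versions are $\psi_n$ and $\varphi_n$.

**(B)** The model has finite *order* $s\ge2$, meaning that $\varphi(x)=\frac{a}{2s}x^{2s}+O(|x|^{2s+1})$ with $a>0$.

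Both assumptions are in force throughout. They give $L\asymp|x|^{2s}+|y-\psi(x)|^2$ near $0$. Hence $L(\theta)\lesssim1/n$ implies $|\theta|\lesssim n^{-1/(2s)}$ there. Le Cam's two-point bound along the valley shows that this rate is optimal.

#### 2.2.1 Nondegeneracy

Consider the third derivatives
$$\kappa=\partial_x^2\nabla_yL(0),\qquad S=\partial_x\nabla_y^2L(0),\qquad T=\nabla_y^3L(0).$$
The vector $\kappa=-\psi''(0)$ measures the curvature of the valley. For $\langle\kappa,u\rangle\ne0$, set
$$\Delta(u)=\frac{\langle u,Su\rangle}{2\langle\kappa,u\rangle},\qquad Q(u)=\tfrac12\Delta(u)^2\kappa-\Delta(u)Su+\tfrac12T[u,u].$$
Let $e_0=\kappa/2$, $e_{i+1}=Q(e_i)$ and $\lambda_i=\langle\kappa,e_i\rangle$.

**Definition 1.** The model is *nondegenerate* if $\lambda_i\neq0$ whenever $2^i<2s$.

This is a generic condition on third derivatives. For $p=1$ we have
$$\kappa Q(u)=-\beta(\kappa u)^2,\qquad \beta=\frac{3S^2-4\kappa T}{8\kappa^2}, \tag{2}$$
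so the condition says that $\kappa\ne0$ and $\beta\ne0$.

#### 2.2.2 Arithmetic of the order

Put $m=2s-1$. Let $P\ge1$ be the least integer with $2^P\equiv\pm1\pmod m$, and write
$$D=2^P\equiv\sigma\pmod m,\qquad\sigma\in\{-1,1\}.$$
Then $\sigma=-1$ exactly when $m$ divides $2^k+1$ for some $k$. Let $2^\nu$ be the largest power of two dividing $s-1$.

## 3 General convergence results

### 3.1 Results for the pure Newton method

Consider the iteration
$$\theta^{t+1}=\theta^t-\nabla^2L_n(\theta^t)^{-1}\nabla L_n(\theta^t),\qquad\theta^0=\theta^*+\rho U, \tag{3}$$
where $U$ is uniform on the unit ball and independent of the data.

**Theorem 1.** *Suppose that the model is nondegenerate, that $2s-1$ divides $2^k+1$ for some $k$, and that $\lambda_\nu>0$. For every $\delta\in(0,1)$ there is a constant $C$ with the following property. If $Cn^{-1/(2s)}\le\rho\le1/C$, then with probability at least $1-\delta$, some iterate with $t\le C\log n$ satisfies*
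$$L(\theta^t)\le C/n\qquad\text{and}\qquad|\theta^t-\theta^*|\le Cn^{-1/(2s)} .$$

The condition $\lambda_\nu>0$ is automatic for even $s$, because then $\nu=0$ and $\lambda_0=|\kappa|^2/2$.

**Definition 2.** Newton's method is *trapped* in a model if, for every $\delta\in(0,1)$, there are arbitrarily small $\rho>0$ with the following property. For all sufficiently large $n$, with probability at least $1-\delta$, the iterates (3) are all well defined and
$$|x^t|\ge\rho^2\qquad\text{for every }t\ge0 .$$

**Theorem 2.** *Let $s$ be even, and suppose that $2s-1$ divides no number $2^k+1$. Then Newton's method is trapped in some nondegenerate two-parameter model of order $s$. For $s=4$, the mixture (1) is such a model.*

**The criterion.** For even $s$, the two theorems give a necessary and sufficient condition for success in all nondegenerate models. The orders $2,6,10,14,22$ satisfy it, and $4,8,12,16,18,20$ do not. Every multiple of four fails, because $m\equiv7\pmod 8$ gives the Jacobi symbols $(2/m)=1$ and $(-1/m)=-1$.

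**Selecting an iterate.** By Lemma 1 below, the bounds of Theorem 1 also hold for the iterate of smallest sample loss, among those in a fixed small neighborhood of $\theta^*$. In Theorem 2, no selection or stopping rule restores consistency, because every iterate stays a fixed distance from $\theta^*$.

**The role of instability.** Each step that makes substantial progress in Theorem 1 takes the loss from order $|x|^{2s}$ to order $x^4$. For $s\ge3$, a descent test would reject these steps.

**Outline of proof.** Write the distance to the valley as $|x|^{2q}$. While $q<s-1$, a Newton step leaves $x$ almost unchanged and updates $q$ by the tent map
$$\Phi(q)=\min\{2q,\;m-2q\}. \tag{4}$$
This is doubling modulo $m$, up to sign. A long step along the valley produces $q=1$, and $P-1$ further steps bring $q$ to $s-1$.

Let $R$ be the normalized offset at that moment. One full cycle then acts approximately as
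$$x\longmapsto\frac{m-1+R}{m+R}\,x,\qquad R\longmapsto\gamma\,(m-1+R)^{\sigma D},$$
for a constant $\gamma$. If $\sigma=-1$ and $\gamma>0$, then $R$ stays bounded and $x$ shrinks geometrically. If $\sigma=1$, then $R$ can escape to infinity. At certain scales it comes back with a negative sign, which produces a step away from $\theta^*$. We show that the inward and outward steps settle into a stable balance.

### 3.2 Results for stabilized Newton methods

The *damped* method multiplies the step in (3) by a fixed $\eta\in(0,1)$. The *cubic-regularized* method uses the step
$$d\in\arg\min_{d'}\Big\{\langle\nabla L_n,d'\rangle+\tfrac12\langle d',\nabla^2L_n\,d'\rangle+\tfrac K6|d'|^3\Big\},$$
where the constant $K$ exceeds the local Lipschitz constant of $\nabla^2L$.

**Theorem 3.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Fix $0<|x^0|\le1/C$, start at $(x^0,\psi_n(x^0))$, and let $T_n$ be the first time at which $L(\theta^t)\le C/n$. For large $n$, with probability at least $1-\delta$:*

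*(a) the cubic-regularized method has $T_n\asymp n^{(2s-3)/(4s)}$;*

*(b) if $s\ge3$ and $\kappa\ne0$, the damped method has $T_n\asymp n^{(s-2)/(3s)}$.*

Thus step size $0.99$ can be exponentially slower than step size $1$. Part (a) also allows $p=0$. In that case it sharpens the bound $n^{(2s-3)/(4s-2)}$ that Ho et al. obtained for non-linear regression.

One round of the *interleaved* method starts with $k$ cubic-regularized steps, giving $\theta'$. From $\theta'$ it takes one pure Newton step and $k$ more regularized steps, giving $\theta''$. It returns whichever of $\theta'$ and $\theta''$ has smaller sample loss. It returns $\theta'$ if the pure step is undefined or longer than a fixed small constant.

**Theorem 4.** *Fix $k\ge\log_{4/3}s$. For every $\delta\in(0,1)$ there is a constant $C$ such that, for large $n$ and with probability at least $1-\delta$, the following holds. From every start within $1/C$ of $\theta^*$, the output of every round after the first $C\log n$ satisfies $L\le C/n$.*

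This result needs neither nondegeneracy nor an arithmetic condition. The scheme follows the interleaving idea of Davis et al. (2024) and the watchdog technique of Chamberlain et al. (1982).

## 4 Consequences for specific models

### 4.1 Informative non-response with unknown variance

Let $Y\sim N(0,v)$ be observed with probability $\frac12\exp(-x^2Y^2/(2v))$, with true parameter $(x,v)=(0,1)$. Ho et al. analyzed this model with $v$ known.

**Corollary 1.** *This model has order two and satisfies the hypotheses of Theorem 1. Pure Newton reaches error $O(n^{-1/4})$ in $O(\log n)$ steps.*

### 4.2 Skew-normal model

Consider the skew-normal family with unknown location, scale and shape (Azzalini, 1985), fitted to standard normal data. It has order three (Rotnitzky et al., 2000; Chiogna, 2005).

**Corollary 2.** *This model satisfies the hypotheses of Theorem 1. Pure Newton reaches error $O(n^{-1/6})$ in $O(\log n)$ steps. With the initialization of Theorem 3, every fixed damping factor requires order $n^{1/9}$ steps.*

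### 4.3 Over-specified location-scale Gaussian mixture

**Corollary 3.** *Model (1), with true parameter $(0,1)$, has order four, and Newton's method is trapped in it. With the initialization of Theorem 3, the cubic-regularized and damped methods reach error $O(n^{-1/8})$ in order $n^{5/16}$ and $n^{1/6}$ steps, respectively. The interleaved method takes $O(\log n)$ steps.*

## 5 Discussion

Nuisance parameters change the picture obtained from univariate models. Instability can still give an exponential speed-up, and damping can destroy it. Instability can also cost consistency.

The results have three limits.

- **The trap is asymptotic and depends on the parametrization.** The trapping radii decrease doubly exponentially, and for model (1) the radius $\rho_2$ defined below is already less than $10^{-14}$. Theorem 2 therefore rules out a general consistency theorem, but does not predict behavior at moderate $n$. Replacing the variance by the precision changes the sign of $\beta$, and our trap argument no longer applies.
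- **The converse covers only even orders.** For odd $s$, we have only the sufficient condition in Theorem 1.
- **The information matrix must lose exactly one rank.** Mixtures with more components fall outside the theory.

## Appendix A. Proofs of main results

### A.1 Four lemmas

These lemmas are proved in Appendix B.

**Lemma 1.** *Let $\varepsilon=C_\delta/\sqrt n$ for a suitable $C_\delta$. For large $n$, with probability at least $1-\delta/3$, the following bounds hold on a fixed neighborhood of $0$:*
$$\|L_n-L\|_{C^{2s+4}}\le\varepsilon,\qquad|L_n-L|\lesssim\varepsilon\sqrt L,\qquad\|\psi_n-\psi\|_{C^5}\lesssim\varepsilon,$$
$$|\varphi_n^{(i)}(x)-\varphi^{(i)}(x)|\lesssim\varepsilon|x|^{s-i}+\varepsilon^2\qquad(i=0,1,2).$$

We work on this event and put $r_n=\varepsilon^{1/s}$. For a point with $x\ne0$, define its *offset* $u$, *depth* $q$ and *ratio* $R$ by
$$u=y-\psi_n(x),\qquad|u|=|x|^{2q},\qquad R=\frac{\langle\kappa,u\rangle}{ax^{m-1}} .$$
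For a small constant $\tau>0$, let
$$\omega=|x|^\tau+\varepsilon/|x|^s.$$
The estimates below assume that $\omega$ is sufficiently small. Their constants may depend on $\tau$.

**Lemma 2 (one step).** *Let $h$ be the increment of $x$ in a Newton step, and let $u_+$ be the new offset. The step is well defined in each of the following cases.*

*(a) If $\frac14\le q\le\frac m4-\tau$ and $|\langle\kappa,u\rangle|\ge\tau|u|$, then*
$$h=\Delta(u)+O(\omega|u|),\qquad u_+=Q(u)+O(\omega|u|^2).$$

*(b) If $q\ge\frac m4+\tau$ and $|m+R|\ge\tau(1+|u|/|x|^{m-1})$, then*
$$h=-\frac{x}{m+R}(1+O(\omega)),\qquad u_+=h^2(e_0+O(\omega)).$$

*(c) If $\frac{s-1}2+\tau\le q\le\frac s2-\tau$ and $|\langle\kappa,u\rangle|\ge\tau|u|$, then*
$$|h|\lesssim|x|^{s-1+2\tau},\qquad |u_+|\lesssim|x|^{m-1+4\tau}.$$

**Lemma 3 (return to the floor).** *Let the model be nondegenerate. Suppose that $u=\zeta^2x^2(e+O(\omega))$, where $|x|^{1/(16D)}\le\zeta\le|x|^{-1/(16D)}$ and $\langle\kappa,Q^i(e)\rangle\ne0$ whenever $2^i\le s-1$. After $P-1$ steps, $x$ has been multiplied by $1+O(\omega)$, and*
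$$|\langle\kappa,u\rangle|\gtrsim|u|,\qquad R=\gamma(e)\,\zeta^{-\sigma D}(1+O(\omega)),$$
*locally uniformly in $e$. Here $\gamma(e)\ne0$, and $\gamma:=\gamma(e_0)$ has the sign of $\lambda_\nu$. If $\sigma=1$ and $\kappa,S,T$ are fixed, then $\gamma$ is proportional to $a^{(D-1)/m}$.*

We combine Lemma 2(b) with Lemma 3, taking $\zeta=|m-1+R|^{-1}$. Suppose that $|\langle\kappa,u\rangle|\gtrsim|u|$, that $R$ is bounded away from $-m$ and $1-m$, and that $|R|\le|x|^{-1/(32D)}$. Then a *cycle* of $P$ steps gives
$$x_+=\frac{m-1+R}{m+R}\,x\,(1+O(\omega)),\qquad R_+=\gamma(m-1+R)^{\sigma D}(1+O(\omega)). \tag{5}$$

**Lemma 4 (random start).** *Let the model be nondegenerate. For $U$ in an open set of full measure, and locally uniformly in $U$, the iterate $\theta^P$ satisfies*
$$x=\rho\,(\xi(U)+O(\omega)),\qquad R=\bar R(U)+O(\omega),\qquad|\langle\kappa,u\rangle|\gtrsim|u| .$$
*The function $\xi$ is nonzero and homogeneous of degree one. The function $\bar R$ is homogeneous of degree zero, avoids $\{-m,1-m\}$, and has an absolutely continuous law.*

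### A.2 Proof of Theorem 1

Restrict $U$ to a compact subset of the set in Lemma 4 that has probability at least $1-\delta/2$. Here $\sigma=-1$ and $\gamma>0$. One application of (5) to $\theta^P$ gives $|x|\asymp\rho$ and $R\in[0,R_{\max}]$, for a constant $R_{\max}\ge2\gamma$.

While $\omega$ is below a small constant, (5) keeps $R$ in $[0,R_{\max}]$. It also multiplies $|x|$ by a factor in $[\frac12,1-c]$, with $c>0$. Since $|x|$ decreases, the condition on $\omega$ can fail only when $|x|\lesssim r_n$. Hence some cycle ends with $|x|\lesssim r_n$ within $O(\log n)$ steps.

At that iterate, $|u|\lesssim|x|^{2s-2}\le|x|^s$. Therefore $L\lesssim|x|^{2s}+|u|^2+\varepsilon^2\lesssim\varepsilon^2$. ∎

### A.3 Proof of Theorem 2

We first prove a criterion for trapping. Assume that $p=1$, $s$ is even, $\sigma=1$, $\kappa\ne0$ and $\beta>0$. Then $s\ge4$ and $\gamma>0$. Assume also that
$$H(R):=\gamma(m-1+R)^D>R\qquad\text{for all real }R. \tag{6}$$

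#### A.3.1 Notation for the escaping case

By (6), the iterates $H^i(R)$ tend to infinity doubly exponentially. For $R\notin\{-m,1-m\}$, define
$$G(R)=\lim_{i\to\infty}D^{-i}\log H^i(R),\qquad\Pi(R)=\prod_{i\ge0}\frac{m-1+H^i(R)}{m+H^i(R)} .$$
Telescoping gives
$$G(R)=\log|m-1+R|+\frac{\log\gamma}{D-1}+\sum_{i\ge1}D^{-i}\log\Big(1+\frac{m-1}{H^i(R)}\Big). \tag{7}$$
The series and the product converge uniformly on small complex neighborhoods, so $G$ and $\Pi$ are real analytic. Moreover, $G$ is positive and nowhere locally constant, and $\log H^i(R)=D^iG(R)+O(1)$ locally uniformly.

Define the radii $\rho_j$ by
$$\beta a\,H^j(0)^2\rho_j^{\,m-1}=1,\qquad\text{so that}\qquad\log\frac1{\rho_j}=\frac{D^jG(0)}{s-1}+O(1). \tag{8}$$

Let $J=(\frac{s-1}2,\frac s2)$. This is the set that the tent map $\Phi$ sends above $s-1$. The point $s-1$ has period $P$, and $\Phi^P$ has slope $\sigma D=D$ there. Hence, for small $w>0$, the map $\Phi^P$ sends $s-1-w$ to $s-1-Dw$, and the intermediate points miss $\bar J$.

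Call $w>0$ *admissible* if, for large $k$, the $\Phi$-orbit of
$$s-1-\frac{(s-1)w}{2D^k} \tag{9}$$
enters $J$ without first hitting an endpoint of $J$. By the preceding remark, the choice of large $k$ is immaterial. The admissible set is open and invariant under multiplication and division by $D$. It has full measure, because the tent map is ergodic for Lebesgue measure on $[0,m/2]$.

The value $w=1$ is special.

**Claim.** *For $w=1$, the orbit of (9) reaches $(s-1)/2$ after $kP$ steps. Before then, it misses $\bar J$ and uses the same branches of $\Phi$ as the periodic orbit.*

*Proof.* Pull back $I_0=[\frac{s-1}2,s-1)$ along the inverse branches of the periodic orbit, obtaining intervals $I_1,I_2,\dots$. The interval $I_i$ has length $(s-1)/2^{i+1}$, and its omitted endpoint is an integer on the periodic orbit. It suffices to show that every $I_i$ lies below $s-1$.

If the omitted endpoint is $s-1$, this follows because $\Phi^P$ has positive slope. Otherwise, an interval containing $s-1$ would have length at least one, so $2^{i-1}\le(s-1)/4$. Then $I_0$ would contain $\Phi^i(s-1)=2^{i-1}$, which is too small to belong to it. ∎

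#### A.3.2 Excursions

Consider a sequence of losses satisfying Lemma 1 with $\varepsilon\le\rho_j^{s+1}$, where $j\to\infty$. Call a corresponding sequence of iterates *flat* if $R=O(\rho_j^\tau)$ for some $\tau>0$.

**Lemma 5.** *Suppose that $|x|/\rho_j\to\xi\in(0,\infty)$ and $R\to\bar R\notin\{-m,1-m\}$.*

*(a) If $G(\bar R)/G(0)$ is admissible, then a later iterate is flat and has $|x|/\rho_j\to\xi|\Pi(\bar R)|$.*

*(b) If the iterate is flat, then a later iterate has $|x|/\rho_j\to\xi':=\xi\Pi(0)$ and $R\to-(\xi')^{m-1}$.*

*In both cases, all intermediate iterates have $|x|\asymp\rho_j$.*

*Proof.* Fix a large $k$ and consider the first $j-k$ cycles. In the variable $\ell=\log|m-1+R|$, equation (5) reads
$$\ell_+=\log(m-1+\gamma e^{D\ell})+O(\omega).$$
The unperturbed map is $D$-Lipschitz. While $|x|\asymp\rho_j$, the accumulated error in $\ell$ is therefore
$$O(D^j\omega)=O\big(\rho_j^\tau\log(1/\rho_j)\big)=o(1). \tag{10}$$

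By induction, the ratio after $i$ cycles is $H^i(R)(1+o(1))$. Likewise, $x$ has been multiplied by the corresponding partial product of $\Pi(R)$, up to a factor $1+o(1)$. The induction is valid because these partial products are bounded away from zero and infinity, and because (8) gives $H^i(R)\ll|x|^{-1/(32D)}$ for $i\le j-k$ when $k$ is large.

At the end of these cycles, $|x|/\rho_j\to\xi|\Pi(\bar R)|$. By (8), the depth tends to (9) with $w=G(\bar R)/G(0)$.

Now suppose that the limiting depth lies in $(1,s-1)\setminus\bar J$. Since $m/4\in J$, Lemma 2(a) or (b) applies. The step multiplies $x$ by $1+o(1)$ and applies $\Phi$ to the limiting depth, which remains in $(1,s-1)$.

In case (a), the limiting depth enters $J$ after finitely many such steps. Lemma 2(c) then produces a flat iterate.

In case (b), we have $w=1$. The initial ratio is $O(\rho_j^\tau)$, so (10) allows us to compare with the orbit of $0$ itself. By the Claim, each step in the last $k$ cycles is of the same type as in the proof of Lemma 3. Hence (5) remains valid for those cycles. After $j$ cycles,
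$$R=H^j(0)(1+o(1)),\qquad q\to\frac{s-1}2<\frac m4 .$$
By Lemma 2(a) and (2), the next ratio is $-\beta aR^2x^{m-1}(1+o(1))$. By (8), this tends to $-(\xi')^{m-1}$. ∎

#### A.3.3 The trap

At an iterate produced by Lemma 5(b), put $Z=(|x|/\rho_j)^{m-1}$, so that $R=-Z+o(1)$. Suppose that $Z>m$ and that $G(-Z)/G(0)$ is admissible. Applying (a) and then (b) gives the limiting return map
$$g(Z)=Z\,\big(\Pi(-Z)\Pi(0)\big)^{m-1}.$$

Put $\vartheta=(m-1)/m$. For $|t|<\log(1/\vartheta)$, define
$$Z(t)=m+\frac{\vartheta}{e^t-\vartheta},\qquad\Lambda(t)=\log Z(t)=\log m+\sum_{i\ge1}\frac{\vartheta^i-\vartheta^{2i}}{i}\,e^{-it}.$$
The first factors of $\Pi(-Z(t))$ and $\Pi(0)$ have product $e^t$. Hence $g$ takes the form
$$\Lambda(t_+)=\Lambda(t)+(m-1)\big(t-E(t)\big), \tag{11}$$
where
$$E(t)=-\log\Pi\big(H(-Z(t))\big)-\log\Pi\big(H(0)\big)\ge0 .$$
Let $\bar E=\sup_tE(t)$.

**Proposition 1.** *Suppose that $t_0$ satisfies:*

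1. *$(2m-1)\bar E<t_0<\log(1/\vartheta)$;*
2. *$-\Lambda'(-t_0)\le m-1$;*
3. *$G(-Z)/G(0)$ is admissible for every $Z\in I:=Z([-t_0,t_0])$.*

*Then Newton's method is trapped.*

*Proof.* **The interval $I$ attracts.** The series for $\Lambda$ shows that $-\Lambda'$ is positive, decreasing and convex. Since $-\Lambda'(0)=m(m-1)/(2m-1)$, Jensen's inequality gives
$$|\Lambda(-t)-\Lambda(t)|\ge(m-1)|t|\Big(1+\frac1{2m-1}\Big). \tag{12}$$

Let $|t|\ge t_0$. By condition 1, the increment in (11) has the sign of $t$ and is smaller in modulus than (12). Thus $\Lambda(t_+)$ lies strictly between $\Lambda(t)$ and $\Lambda(-t)$, which means that $|t_+|<|t|$. By compactness, every orbit enters $(-t_0,t_0)$ after finitely many steps.

By condition 2, the function $\Lambda(t)+(m-1)t$ is nondecreasing on $[-t_0,t_0]$. For $t$ in this interval, (11) and (12) give
$$\Lambda(t_0)<\Lambda(-t_0)-(m-1)(t_0+\bar E)\le\Lambda(t_+)\le\Lambda(t_0)+(m-1)t_0<\Lambda(-t_0).$$
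Hence $g$ maps $I$ into its interior.

**Captured iterates stay captured.** Call an iterate *captured* if $Z=(|x|/\rho_j)^{m-1}$ lies in $I$ and $|R+Z|\le c_0$. Choose $c_0>0$ so small that, for every such pair, $G(R)/G(0)$ is admissible and $Z(\Pi(R)\Pi(0))^{m-1}$ lies in the interior of $I$.

Apply Lemma 5 to convergent subsequences in this compact set of pairs. It follows that, for all large $j$, every captured iterate is followed by another. In between, $|x|\asymp\rho_j$ uniformly.

**Most starts are captured.** Take $\rho=B\rho_j$ with $B$ fixed. By Lemma 4, the number $G(\bar R(U))/G(0)$ is admissible almost surely. Lemma 5 then leads to the limiting value
$$Z_0=\big|B\,\xi(U)\,\Pi(\bar R(U))\,\Pi(0)\big|^{m-1}.$$
This variable is positive and homogeneous of positive degree in $U$, so it has an absolutely continuous law. Choose $B$ such that $Z_0>Z(\log(1/\vartheta))$ with probability at least $1-\delta/3$.

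On this event, the $g$-orbit of $Z_0$ enters the interior of $I$. Nonconstant analytic functions pull null sets back to null sets. Hence, almost surely, $G(-Z)/G(0)$ is admissible at every point of that orbit. Finitely many applications of Lemma 5 show that the trajectory is captured for all large $j$. It has $|x|\asymp\rho_j\gg\rho^2$ throughout.

For every sufficiently large fixed $j$, this conclusion holds on a set of $U$ of probability at least $1-2\delta/3$. It remains to take $n$ so large that $\varepsilon\le\rho_j^{s+1}$. ∎

#### A.3.4 Constructing the models

Let the observations be $N(\mu(x,y),I_2)$, where
$$\mu(x,y)=(z-z^2,\;bx^s),\qquad z=y+x^2 .$$
Then $L=|\mu|^2/2$. This gives $a=sb^2$, $\kappa=2$, $S=0$, $T=-6$ and $\beta=3/2$. By Lemma 3, varying $b$ makes $\gamma$ range over $(0,\infty)$.

For large $\gamma$, condition (6) holds. As $\gamma\to\infty$, we have $\bar E\to0$ and $G(0)\to\infty$. By (7), uniformly for $Z$ near $Z(0)=2m-1$,
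$$\frac{G(-Z)}{G(0)}-1=\frac{\log\frac{Z-m+1}{m-1}+o(1)}{G(0)}. \tag{13}$$

For small $w>0$, the number $1+w$ is admissible whenever $2w$ is. Indeed, by the Claim and continuity, its orbit reaches $\frac{s-1}2(1-w)$ without meeting $\bar J$. The next point is $s-1-(s-1)w$, which is (9) for $2w$ with $k=0$.

Fix an admissible $w_0$. Since $G(0)$ is continuous in $\gamma$, there are arbitrarily large $\gamma$ for which
$$\frac{2}{G(0)}\log\frac m{m-1}=w_0D^{-k}\qquad\text{for some integer }k.$$
Fix a sufficiently small $t_0$, and then take such a $\gamma$ large. For $Z\in I$, the quantity (13), multiplied by $2D^k$, lies in an admissible neighborhood of $w_0$. This proves condition 3 of Proposition 1. Condition 1 holds because $\bar E\to0$, and condition 2 holds because $-\Lambda'(0)<m-1$.

The mixture (1) is treated in Appendix C.3. ∎

### A.4 Proof of Theorem 3

**Part (a).** If the Hessian is $K$-Lipschitz, a cubic-regularized step $d$ satisfies (Nesterov and Polyak, 2006)
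$$L_n(\theta)-L_n(\theta+d)\ge\tfrac K{12}|d|^3,\qquad|\nabla L_n(\theta+d)|\le K|d|^2. \tag{14}$$
Near $0$, the gradient and the negative part of the Hessian are small, so $d$ is short. The loss decreases, so Lemma 1 keeps all iterates near $0$.

We have $L_n-\varphi_n(x)\asymp|u|^2$, $|\nabla_yL_n|\asymp|u|$ and $|\varphi_n'(x)|\lesssim(|x|+r_n)^m$. Therefore (14) gives
$$|d|^3\lesssim|u|^2+(|x|+r_n+|d|)^m|d|.$$
Absorbing the term $|d|^{m+1}$ and using the second bound in (14), we obtain
$$|u_+|\lesssim|d|^2\lesssim|u|^{4/3}+(|x|+r_n)^m. \tag{15}$$

For the lower bound, start from $u=0$. While $|x|\ge r_n$, inequality (15) preserves $|u|\le|x|^{3m/4}$ and gives $|d|\lesssim|x|^{m/2}$. Halving $|x|$ at scale $r_n$ therefore takes at least a constant times $r_n^{1-m/2}\asymp n^{(2s-3)/(4s)}$ steps.

For the upper bound, suppose that $L_n\ge C_1\varepsilon^2$ with $C_1$ large. Then $L_n\asymp|x|^{2s}+|u|^2$, and
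$$|\nabla L_n|\gtrsim|u|+|\varphi_n'(x)|\gtrsim L_n^{m/(2s)} .$$
By (14), halving the loss from a level $l$ takes $O(l^{1-3m/(4s)})$ steps. Summing over dyadic levels down to $l\asymp1/n$ gives the claimed bound.

**Part (b).** Put $w=\langle\kappa,u\rangle$ and $b=a|x|^m/w$. By (17) and (18) below, the first step gives $u=c\,x^2(e_0+O(\omega))$ with $c>0$.

Consider the region in which $|u|\lesssim w$ and $|x|^{2m/3}\lesssim w\lesssim x^2$. Since $m\ge5$, the denominator in (17) is $w(1+O(\omega))$ there. The undamped increment and the damped offset therefore satisfy
$$h=-\operatorname{sign}(x)\,b\,(1+O(\omega))+O(w),$$
$$u_+=(1-\eta)u+\eta^2b^2(e_0+O(\omega))+O(w^2+wb). \tag{16}$$

Consequently, $z=w/|x|^{2m/3}$ obeys
$$z_+=\big((1-\eta)z+\eta^2\lambda_0a^2z^{-2}\big)(1+O(\omega)).$$
Thus $z$ stays above a positive constant. It decreases geometrically until it reaches a bounded interval, and it stays bounded afterwards. During this initial phase, the sum of $w+b$ is $O(|x|^{5/3})$, so $x$ changes by a factor close to one.

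We must also check that $|u|\lesssim w$ persists. Let $A=|u^\perp|/w$, where $u^\perp$ is the component of $u$ orthogonal to $\kappa$. For $A\le1$, equation (16) gives
$$A_+\le(1-\chi)A+O(\omega\chi+w+b),\qquad\chi=\frac{\eta^2\lambda_0b^2}{(1-\eta)w+\eta^2\lambda_0b^2}.$$
In the initial phase, the errors $w+b$ have a small sum. Afterwards, $\chi\asymp1$. Hence $A$ stays small throughout.

After the initial phase, every step decreases $|x|$ by order $|x|^{m/3}$, until $|x|\asymp r_n$. This takes order $r_n^{1-m/3}\asymp n^{(s-2)/(3s)}$ steps. At the end, $|u|\lesssim|x|^{2m/3}\le|x|^s$, so $L\lesssim1/n$. ∎

### A.5 Proof of Theorem 4

A round never increases $L_n$, and all its steps are short. Hence the outputs stay near $0$. By Lemma 1, it suffices to show that a round halves $L_n$ whenever $L_n(\theta)=r^{2s}$ with $r$ small and $r/r_n$ large.

During the first $k$ steps, $|x|\lesssim r$. Initially, $|u|\lesssim r^s\le r^2$. Since $2(4/3)^k\ge2s>m$, inequality (15) gives $|u|\lesssim r^m$ at $\theta'$.

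If the loss has not yet halved, then the first coordinate $x'$ of $\theta'$ satisfies $|x'|\asymp r$. Moreover, $R=O(r)$ and $L_n(\theta')=\frac a{2s}(x')^{2s}(1+O(\omega))$. By Lemma 2(b), the pure step multiplies $x'$ by $1-1/m+O(\omega)$ and leaves $|u|\lesssim r^2$.

By (15), the next $k$ steps each have length $O(r^{4/3})$, and they end with $|u|\lesssim r^m$. Since $(1-1/m)^{2s}<1/e$, we conclude that
$$L_n(\theta'')=\big((1-1/m)^{2s}+O(\omega)\big)L_n(\theta')\le\tfrac12L_n(\theta).\qquad∎$$

## Appendix B. Proofs of auxiliary results

### B.1 Proof of Lemma 1

By (A), every fixed Sobolev norm of $L_n-L$ has second moment $O(1/n)$. The Sobolev embedding theorem and Markov's inequality give the first bound. The bound on $\psi_n-\psi$ follows from the implicit function theorem.

Let $f(x,Y)=\log(p_0(Y)/p_{(x,\psi(x))}(Y))$. The common support gives $\mathbb Ee^{-f}=1$, so
$$\varphi(x)=\mathbb E[f+e^{-f}-1].$$
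The integrand is nonnegative. If $\partial_x^if(0,Y)$ is the first derivative that is not almost surely zero, then Fatou's lemma gives $\liminf_{x\to0}\varphi(x)/x^{2i}>0$. Hence $i\ge s$.

It follows that $(L_n-L)(x,\psi(x))$ vanishes to order $s$ at $0$. Its $i$-th derivative is therefore $O(\varepsilon|x|^{s-i})$ for $i\le2$. In particular,
$$|L_n-L|\lesssim\varepsilon\big(|x|^s+|y-\psi(x)|\big)\lesssim\varepsilon\sqrt L .$$

Finally, expand $L_n(x,\cdot)$ about its critical point $\psi_n(x)$. The difference $L_n(x,\psi(x))-\varphi_n(x)$ is a quadratic form in $\psi-\psi_n$, with coefficients bounded in $C^2$. Its $C^2$ norm is thus $O(\varepsilon^2)$. ∎

### B.2 Proof of Lemma 2

Put $F(x,u)=L_n(x,\psi_n(x)+u)$, and write the Newton step as $(h,\psi_n'h+v)$. By the chain rule, the Newton equations are
$$(F_{xx}-\langle F_u,\psi_n''\rangle)h+\langle F_{xu},v\rangle=-F_x,\qquad F_{xu}h+F_{uu}v=-F_u .$$

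We have $F=\varphi_n(x)+\frac12\langle u,A(x)u\rangle+O(|u|^3)$. Let $\omega'=|x|+|u|+\varepsilon$. Up to errors $O(\omega')$,
$$A=I,\qquad A'=S,\qquad F_{uuu}=T,\qquad\psi_n''=-\kappa.$$
The second equation therefore gives
$$v=-u+\tfrac12T[u,u]-hSu+O\big(\omega'|u|(|u|+|h|)\big).$$
Eliminating $v$ from the first equation gives
$$h=-\frac{\varphi_n'(x)-\frac12\langle u,Su\rangle+O(\omega'|u|^2)}{\varphi_n''(x)+\langle\kappa,u\rangle+O(\omega'|u|)}. \tag{17}$$
The denominator is a Schur complement, so the Hessian is invertible whenever it is nonzero. With step size $\eta\le1$, Taylor expansion of $\psi_n$ gives
$$u_+=u+\eta v+\eta^2h^2\big(e_0+O(\omega'+|h|)\big). \tag{18}$$

Now take $\eta=1$. In all three cases, $\omega'\lesssim\omega$. By Lemma 1,
$$\varphi_n'=ax^m(1+O(\omega)),\qquad\varphi_n''=a\,m\,x^{m-1}(1+O(\omega)).$$

In case (a), we have $|x|^m\lesssim\omega|u|^2$ and $|x|^{m-1}\lesssim\omega|u|$. The profile terms in (17) are absorbed into the errors, and both estimates follow.

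In case (b), we have $|u|^2\lesssim\omega|x|^m$. The denominator in (17) is $ax^{m-1}(m+R)(1+O(\omega))$, which gives the formula for $h$. Moreover,
$$|u|/|h|\lesssim|u|/|x|+|u|^2/|x|^m\lesssim\omega,$$
so the last term of (18) dominates.

In case (c), the denominator has order $|u|$. Hence $|h|\lesssim|x|^m/|u|+|u|\lesssim|x|^{s-1+2\tau}$. The second bound follows from $|u_+|\lesssim(|u|+|h|)^2$. ∎

### B.3 Proof of Lemma 3

Define $q_i\in\{1,\dots,s-1\}$ and $\sigma_i\in\{-1,1\}$ by $q_i\equiv\sigma_i2^i\pmod m$. Then $q_{i+1}=\Phi(q_i)$, and the sign changes exactly on the decreasing branch of $\Phi$. We have $q_i=s-1$ if and only if $2^{i+1}\equiv\pm1$. This first occurs at $i=P-1$, where $\sigma_{P-1}=-\sigma$.

We show by induction that, for $i\le P-1$,
$$u_i=z_i^2(v_i+O(\omega)),\qquad z_i=c_i|x|^{q_i}\zeta^{\sigma_i2^i},$$
with $v_0=e$ and $c_0=1$. For small $|x|$, the restriction on $\zeta$ keeps the depth within $1/16$ of $q_i$. Also, $|q_i-m/4|\ge1/4$, because $m$ is odd. For $i<P-1$ there are two cases.

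- If $q_i<m/4$, then Lemma 2(a) gives $z_{i+1}=z_i^2$ and $v_{i+1}=Q(v_i)$.
- If $q_i>m/4$, then $q_i\le s-2$, so $|R|\ge1/|x|$. Lemma 2(b) gives $z_{i+1}=a|x|^m/(|\langle\kappa,v_i\rangle|z_i^2)$ and $v_{i+1}=e_0$.

The first case occurs at most $\log_2(s-1)$ times in a row, so the hypotheses ensure that $\langle\kappa,v_i\rangle\ne0$. Each step moves $x$ by $O(|x|^{3/2})$. This completes the induction, and $i=P-1$ gives the formula for $R$.

The first case doubles $q_i$, while the second produces an odd number. Hence $v_{P-1}=e_\nu$ when $e=e_0$, which determines the sign of $\gamma$.

Finally, let $\sigma=1$. The recursion gives $z_{P-1}=c\,(a|x|^m)^l z_0^{-D/2}$, where $c$ does not depend on $a$ and $lm-D/2=s-1$. Thus $\gamma$ is proportional to $a^{2l-1}=a^{(D-1)/m}$. ∎

### B.4 Proof of Lemma 4

Write $U=(U_1,U_2)$ in the coordinates $(x,y)$. The initial offset is $\rho U_2+O(\rho^2+\varepsilon)$. By Lemma 2(a),
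$$x^1=\rho\,(\xi+O(\omega)),\qquad u^1=\rho^2(Q(U_2)+O(\omega)),\qquad\xi=U_1+\Delta(U_2).$$

For $2^i<2s$, the rational function $\langle\kappa,Q^i(\cdot)\rangle$ is nonzero at $e_0$, and hence nonzero almost everywhere. Lemma 3 therefore applies for almost every $U$, with $e=Q(U_2)$ and $\zeta=1/|\xi|$. It gives
$$\bar R=\gamma(Q(U_2))\,|\xi|^{\sigma D}.$$

Conditionally on $U_2$, this variable has an absolutely continuous law, so we may exclude the values $-m$ and $1-m$. It is homogeneous of degree zero because it is the limit of the population ratio as $\rho\to0$. ∎

## Appendix C. Proofs of corollaries

In all three models, the derivatives of the log-likelihood grow at most polynomially in the data. The envelope condition in (A) therefore holds.

### C.1 Proof of Corollary 1

Up to an additive constant,
$$L=\frac{\log v}4+\frac{1+x^2}{4v}-\frac12\log\Big(1-\frac1{2\sqrt{1+x^2}}\Big).$$
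The valley is $v=1+x^2$, and the profile is $x^4/8+O(x^6)$. At the true parameter, $L_{xxv}=-\frac12$, $L_{xvv}=0$ and $L_{vvv}=-1$. By (2), the model is nondegenerate. Finally, $s=2$ is even and $m=2^1+1$. ∎

### C.2 Proof of Corollary 2

Let $\mu$ be the location, $1+w$ the scale and $\alpha$ the shape, and put $x=\sqrt{2/\pi}\,\alpha$. Expanding the logarithm of the normal distribution function gives
$$L=\log(1+w)+\frac{(1+\mu^2)(1+x^2)}{2(1+w)^2}+\frac{x\mu}{1+w}-\frac12+O(|\theta|^4).$$
With $y_1=\mu+x$ and $y_2=\sqrt2\,w$, this becomes
$$L=\tfrac12|y|^2-\frac{y_2}{\sqrt2}\Big(x^2-xy_1+y_1^2+\tfrac56y_2^2\Big)+O(|\theta|^4).$$

Hence $\kappa=(0,-\sqrt2)$. On the second coordinate axis, $\Delta=0$ and $Q(0,u_2)=(0,-5u_2^2/(2\sqrt2))$. Therefore every $\lambda_i$ is positive. Since $m=2^2+1$, Theorem 1 applies. The last assertion is Theorem 3(b). ∎

### C.3 Proof of Corollary 3

**The constants.** With $r=x/v$, the expansion of $\mathbb E\log\cosh(rY)$ gives
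$$L=\frac{\log v}2+\frac{1+x^2}{2v}-\frac12-\frac{r^2}2+\frac{r^4}4-\frac{r^6}3+\frac{17r^8}{24}+O(r^{10}).$$
At $v=1-x^2$, we have $L=x^8/12+O(x^{10})$ and $\partial_vL=O(x^6)$. Hence $s=4$ and $a=2/3$, so $m=7$, $P=3$, $D=8$ and $\sigma=1$.

With $y=(v-1)/\sqrt2$, we find $\kappa=\sqrt2$, $S=0$, $T=-4\sqrt2$ and $\beta=2$. The iteration counts now follow from Theorems 3 and 4.

Over one cycle, the leading terms of $\kappa u$ are
$$\frac{x^2}{(6+R)^2},\qquad-\frac{2x^4}{(6+R)^4},\qquad\frac{x^6(6+R)^8}{9}.$$
Thus $H(R)=(6+R)^8/6$, and (6) holds. We verify the conditions of Proposition 1 with $t_0=0.003$.

**Conditions 1 and 2.** Here $Z(t)=7+6/(7e^t-6)$. For $|t|<\log(7/6)$, we have $Z(t)>9.7$ and hence $H(-Z(t))>5800$. Also, $H(0)=6^7$. These bounds give $\bar E<2\cdot10^{-4}$, so $13\bar E<t_0$.

Next, $I\subset[12.87,\,13.13]$. On this interval, $-\Lambda'=(Z-7)(Z-6)/Z<4$.

**Condition 3.** At $R=0$, and at $R=-Z$ for $Z\in I$, the series in (7) lies in $[0,2\cdot10^{-4}]$. The remaining terms are $\log|6+R|-(\log6)/7$. Therefore
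$$w=G(-Z)/G(0)\in[1.087,\,1.113]\qquad(Z\in I).$$

Here $J=(\frac32,2)$. For $0<z<\frac14$, the tent map sends
$$3-z\;\mapsto\;1+2z\;\mapsto\;2+4z\;\mapsto\;3-8z,$$
and the first three points miss $\bar J$. Since $3w/16<1/4$, the orbit of (9) reaches $3-3w/2$ without meeting $\bar J$. This point and its next two images lie, respectively, in
$$[1.33,\,1.37],\qquad[2.66,\,2.74],\qquad[1.52,\,1.68].$$
The first two intervals miss $\bar J$, and the third lies in $J$. Hence $w$ is admissible, and Newton's method is trapped. ∎

## References

- A. Azzalini. A class of distributions which includes the normal ones. *Scandinavian Journal of Statistics*, 12, 1985.
- R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal and H. C. Pedersen. The watchdog technique for forcing convergence in algorithms for constrained optimization. *Mathematical Programming Study*, 16, 1982.
- M. Chiogna. A note on the asymptotic distribution of the maximum likelihood estimator for the scalar skew-normal distribution. *Statistical Methods and Applications*, 14, 2005.
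- D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
- R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Sharp analysis of expectation-maximization for weakly identifiable models. *AISTATS*, 2020. arXiv:1902.00194.
- A. Griewank. Starlike domains of convergence for Newton's method at singularities. *Numerische Mathematik*, 35, 1980.
- A. Griewank and M. R. Osborne. Analysis of Newton's method at irregular singularities. *SIAM Journal on Numerical Analysis*, 20, 1983.
- N. Ho, K. Khamaru, R. Dwivedi, M. J. Wainwright, M. I. Jordan and B. Yu. Instability, computational efficiency and statistical accuracy. arXiv:2005.11411, 2020.
- Q. Jin, T. Ren, N. Ho and A. Mokhtari. Statistical and computational complexities of BFGS quasi-Newton method for generalized linear models. arXiv:2206.00207, 2022.
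- Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108, 2006.
- G. W. Reddien. On Newton's method for singular problems. *SIAM Journal on Numerical Analysis*, 15, 1978.
- T. Ren, F. Cui, S. Sanghavi and N. Ho. Beyond EM algorithm on over-specified two-component location-scale Gaussian mixtures. arXiv:2205.11078, 2022.
- A. Rotnitzky, D. R. Cox, M. Bottai and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 6, 2000.
- J. Wang, V. Charisopoulos and M. Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936, 2026.
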